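# Two-Step Solvers under Center Conditions: Optimal Order without Lipschitz Continuous Divided Differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the local convergence of the two-step solver for $F(x)+G(x)=0$ in Banach spaces that combines the derivative of $F$ with divided differences of $G$. The theorem of Argyros and Shakhno on its order $1+\sqrt2$ needs Lipschitz continuous divided differences, and so forces $G$ to be differentiable near the solution. We require $G$ to be differentiable only at the solution, with $F'+G'$ invertible there. Our other hypotheses are a center-Hölder condition of exponent $q\in(0,1]$ on the divided differences and a pointwise expansion of $F'$ with a remainder of order $s\in(0,2]$. The R-order is then at least $\min\{1+s,\tau_q\}$, where $\tau_q>0$ solves $t^2=(1+q)t+q$. This equals $1+\sqrt2$ when $q=1$ and $s\ge\sqrt2$. The convergence ball contains that of Argyros and Shakhno. In every Hilbert space of dimension at least two, no deterministic solver with the same pattern of evaluations has a higher order on this class. In $\mathbf R^n$, with orthogonal difference steps and separated initial points, a pointwise remainder bound on $G$ can replace the condition on the divided differences.

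**Keywords:** nonlinear equation; two-step solver; non-differentiable operator; center-Lipschitz condition; optimal convergence order; radius of convergence

## 1. Introduction

Let $X,Y$ be real Banach spaces and let $D\subseteq X$ be open and convex. We seek a solution $x^*$ of

$$H(x)\equiv F(x)+G(x)=0, \tag{1}$$

where $F:D\to Y$ is Fréchet differentiable and $G:D\to Y$ need not be.

The Newton-Secant method [2] replaces the missing derivative by $F'(x_k)+G(x_k,x_{k-1})$, where $G(\cdot,\cdot)$ is a divided difference. On smooth problems its order is $(1+\sqrt5)/2$. Shakhno and Yarmola [3] proposed the two-step solver

$$\begin{aligned}x_{k+1}&=x_k-A_k^{-1}H(x_k),\qquad A_k=F'\Big(\frac{x_k+y_k}{2}\Big)+G(x_k,y_k),\\ y_{k+1}&=x_{k+1}-A_k^{-1}H(x_{k+1}),\qquad k=0,1,2,\dots,\end{aligned}\tag{2}$$

which reaches order $1+\sqrt2$ at nearly the same cost. For $G=0$ it is the method of Bartish, King and Werner [5–7]. For $F=0$ it is the two-step Secant method [8].

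Method (2) was analyzed in [1,3,4,9]. Closest to the present work is Theorem 1 of Argyros and Shakhno [1]. It combines center conditions with generalized Lipschitz conditions on $F'$, $F''$ and $G(\cdot,\cdot)$. The case $F=0$ was studied under Hölder conditions in [10], and under Lipschitz conditions, partly combined with center conditions, in [11–13]. The case $G=0$ was revisited in [14] under conditions on $F'$ and $F''$.

When $G\ne0$, all proofs of the order $1+\sqrt2$ that we know use a condition of the type

$$\|G(x,y)-G(u,v)\|\le M(\|x-u\|+\|y-v\|). \tag{3}$$

It is well known that (3) makes $G$ differentiable, with Lipschitz derivative $G(x,x)$; see [15]. Thus (3) excludes even one point of nondifferentiability in the convergence ball. Gupta and Jaiswal [16] admit nondifferentiable operators when $F=0$, but their error bounds are linear.

Condition (3) serves to bound $[G(x_k,y_k)-G(x_k,x^*)](x_k-x^*)$. Estimating the bracket by a center condition gives only order two. We use instead the classical symmetry of a secant step in its two nodes, which moves the estimate to the more accurate point $y_k$. For $G$ differentiable at $x^*$ and $H'(x^*)$ invertible, we obtain the following.

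1. Conditions centered at $x^*$ suffice for the order $1+\sqrt2$, on a ball containing that of [1]. Neither (3) nor the existence of $F''$ is needed (Theorem 1).
2. In $\mathbf R^n$, with suitable divided differences and separated initial points, a remainder bound for $G$ at the single point $x^*$ is enough (Theorem 2).
3. For all Hölder exponents considered, the order in Theorem 1 is optimal among deterministic solvers with the evaluation pattern of (2), in Hilbert spaces of dimension at least two (Theorem 3).

Section 2 collects definitions and lemmas. Section 3 contains the convergence analysis and Section 4 the proof of optimality. Examples and conclusions follow in Sections 5 and 6.

## 2. Definitions and Auxiliary Lemmas

We write $B(x,r)$ and $\bar B(x,r)$ for open and closed balls, and $\rho(x)=\|x-x^*\|$.

**Definition 1.** A bounded linear operator $G(x,y):X\to Y$ is a divided difference of $G$ at $x,y$ if $G(x,y)(x-y)=G(x)-G(y)$.

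**Definition 2.** A sequence $\{x_k\}$ converges to $x^*$ with R-order at least $\tau>1$ if $\rho(x_k)\le c\,\theta^{\tau^k}$ for some $c>0$, $\theta\in(0,1)$ and all $k$.

For $s\in(0,2]$ and $q\in(0,1]$ put

$$\tau_q=\frac{1+q+\sqrt{(1+q)^2+4q}}{2},\qquad \tau(s,q)=\min\{1+s,\tau_q\}. \tag{4}$$

Then $\tau_q^2=(1+q)\tau_q+q$ and $\tau_1=1+\sqrt2$.

**Lemma 1.** *If $g(x,y)$ is a divided difference of an operator $g$, then*

$$g(x,y)(x-x^*)-g(x)=g(x,y)(y-x^*)-g(y).$$

**Proof.** The two sides differ by $g(x,y)(x-y)-g(x)+g(y)=0$. $\square$

**Lemma 2.** *Let $a_k\ge0$, $a_k\to0$, and $a_{k+1}\le C(a_k^{1+s}+a_k^{1+q}a_{k-1}^q)$ for all large $k$. Then $a_k\le c\,\theta^{\tau^k}$ with $\tau=\tau(s,q)$, for some $c>0$ and $\theta\in(0,1)$.*

**Proof.** Choose $\lambda\ge1$ with $\lambda^{\min\{s,2q\}}\ge2C$ and put $t_k=\lambda a_k$. There is an index $m$ such that $t_{m-1},t_m<1$ and

$$t_{k+1}\le\max\{t_k^{1+s},\ t_k^{1+q}t_{k-1}^q\},\qquad k\ge m.$$

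Choose $\theta<1$ with $t_j\le\theta^{\tau^j}$ for $j=m-1,m$. Since $1+s\ge\tau$ and $(1+q)\tau+q\ge\tau^2$, induction extends this bound to all $j\ge m$. The constant $c$ absorbs the earlier terms. $\square$

## 3. Convergence

Throughout this section $H(x^*)=0$, the operator $G$ is Fréchet differentiable at $x^*$, the bounded inverse $\Gamma=H'(x^*)^{-1}$ exists, and $\Omega=B(x^*,R)\subseteq D$. The functions $\omega,\mu:[0,\infty)\to[0,\infty)$ are continuous, nondecreasing and vanish at $0$.

**Definition 3.** $F'$ satisfies the center condition with modulus $\omega$ if

$$\|\Gamma(F'(x)-F'(x^*))\|\le\omega(\rho(x)),\qquad x\in\Omega. \tag{5}$$

**Definition 4.** $G(\cdot,\cdot)$ satisfies the center condition with modulus $\mu$ if

$$\|\Gamma(G(x,y)-G'(x^*))\|\le\mu(\rho(x)+\rho(y)),\qquad x,y\in\Omega. \tag{6}$$

**Definition 5.** $F'$ has an expansion of order $s\in(0,2]$ at $x^*$ if, on some ball about $x^*$,

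$$\|\Gamma(F'(x)-F'(x^*))-Q(x-x^*)\|\le N_0\,\rho(x)^s. \tag{7}$$

Here $Q$ maps $X$ to the bounded operators on $X$, is Lipschitz with some constant $\beta$, and satisfies $Q(th)=tQ(h)$ for $t\ge0$.

**Remark 1.** For $\omega(t)=\int_0^tL_0(u)\,du$ and $\mu(t)=\int_0^tM_0(u)\,du$, conditions (5) and (6) are the center conditions of [1]. If $F''$ is Hölder continuous with exponent $p$, then (7) holds with $s=1+p$ and $Q=\Gamma F''(x^*)$. Since $Q$ need not be linear, (7) does not require $F''$ to exist even at $x^*$.

Set

$$\bar\omega(t)=\int_0^1\omega(ut)\,du,\qquad \eta(t)=\bar\omega(t)+\mu(t),\qquad \sigma(t)=\omega(t/2)+\mu(t).$$

For the iterates write $a_k=\rho(x_k)$, $b_k=\rho(y_k)$, $d_k=\min\{a_k,b_k\}$ and $\sigma_k=\sigma(a_k+b_k)$.

**Theorem 1.** *Suppose that:*

*(i) conditions (5) and (6) hold;*

*(ii) $r\in(0,R]$ satisfies*

$$2\omega(t)+\bar\omega(t)+2\mu(2t)+\mu(t)<1\qquad\text{for }0\le t<r. \tag{8}$$

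*Then, for all $x_0,y_0\in B(x^*,r)$, the sequences (2) are well defined, stay in $B(x^*,r)$ and converge to $x^*$. They satisfy*

$$a_{k+1}\le\frac{E_k+[\mu(a_k+b_k)+\mu(d_k)]\,d_k}{1-\sigma_k},\qquad b_{k+1}\le\frac{\sigma_k+\eta(a_{k+1})}{1-\sigma_k}\,a_{k+1}, \tag{9}$$

*where $E_k=[\omega(\frac{a_k+b_k}2)+\bar\omega(a_k)]\,a_k$.*

*Suppose in addition that:*

*(iii) condition (7) holds, and $\mu(t)=O(t^q)$ as $t\to0$ for some $q\in(0,1]$.*

*Then, for some $C$ and all large $k$,*

$$a_{k+1}\le C\big(a_k^{1+s}+a_k^{1+q}a_{k-1}^q\big), \tag{10}$$

*and both sequences converge with R-order at least $\tau(s,q)$. For $q=1$ and $s\ge\sqrt2$ this number is $1+\sqrt2$.*

**Proof.** Translate so that $x^*=0$, and put

$$f(x)=\Gamma[F(x)-F(0)-F'(0)x],\qquad g(x)=\Gamma[G(x)-G(0)-G'(0)x].$$

Then $g(x,y)=\Gamma[G(x,y)-G'(0)]$ is a divided difference of $g$. The mean value inequality with (5), and (6) at the pair $(x,0)$, give

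$$\|f(x)\|\le\bar\omega(\|x\|)\|x\|,\qquad \|g(x)\|\le\mu(\|x\|)\|x\|,\qquad x\in\Omega. \tag{11}$$

*Convergence.* Let $t=\max\{a_0,b_0\}$. By (8), $\sigma(2t)<1$ and

$$\kappa:=\frac{\sigma(2t)+\eta(t)}{1-\sigma(2t)}<1.$$

Assume $a_k,b_k\le t$ and put $m_k=(x_k+y_k)/2$. We have $\Gamma A_k=I+f'(m_k)+g(x_k,y_k)$, so $\|\Gamma A_k-I\|\le\sigma_k\le\sigma(2t)$. By the Banach lemma, $A_k$ is invertible and $\|(\Gamma A_k)^{-1}\|\le(1-\sigma_k)^{-1}$.

Since $\Gamma H(z)=z+f(z)+g(z)$, every $z\in\Omega$ satisfies

$$\Gamma A_k\big(z-A_k^{-1}H(z)\big)=[f'(m_k)z-f(z)]+[g(x_k,y_k)z-g(z)]. \tag{12}$$

Together with (11), this yields

$$\|z-A_k^{-1}H(z)\|\le\frac{\sigma_k+\eta(\|z\|)}{1-\sigma_k}\,\|z\|.$$

Taking $z=x_k$ and then $z=x_{k+1}$, we obtain the second inequality in (9) and

$$a_{k+1}\le\kappa a_k,\qquad b_{k+1}\le\kappa a_{k+1}. \tag{13}$$

This completes the induction and proves convergence.

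*The first estimate in (9).* Take $z=x_k$ in (12). The first bracket has norm at most $E_k$. By Lemma 1, the second bracket has the same value at $z=x_k$ and at $z=y_k$. We evaluate it at the point of smaller norm. By (6) and (11),

$$\|g(x_k,y_k)x_k-g(x_k)\|\le[\mu(a_k+b_k)+\mu(d_k)]\,d_k. \tag{14}$$

This proves (9).

*The order.* Assume (iii). Let $k$ be large, so that (7) applies at all points below and $b_k\le a_k\le1$. The function $u\mapsto f(ux_k)-\frac12u^2Q(x_k)x_k$ on $[0,1]$ has derivative $[f'(ux_k)-Q(ux_k)]x_k$. Hence

$$\|f(x_k)-Q(x_k/2)x_k\|\le\frac{N_0}{1+s}\,a_k^{1+s}.$$

Moreover, since $m_k-x_k/2=y_k/2$,

$$\|f'(m_k)-Q(x_k/2)\|\le N_0\|m_k\|^s+\tfrac12\beta b_k.$$

As $\|m_k\|\le a_k$, it follows that

$$\|f'(m_k)x_k-f(x_k)\|\le\tfrac12\beta a_kb_k+2N_0a_k^{1+s}. \tag{15}$$

From (12), (14) and (15) we get

$$a_{k+1}\le C_1(a_k^{1+s}+a_k^qb_k). \tag{16}$$

If $s\le q$, then $a_k^qb_k\le a_k^{1+s}$, and (10) follows.

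Let $s>q$. By (7), condition (5) holds near $0$ with the modulus $\beta t+N_0t^s=O(t^q)$. The second estimate in (9), applied with this modulus at step $k-1$, gives $b_k\le C_2a_{k-1}^qa_k$. Substitution in (16) proves (10).

Lemma 2 and the inequality $b_k\le a_k$ finish the proof. $\square$

**Remark 2.** Theorem 1 recovers the radius and the order of [1, Theorem 1]. Besides (5) and (6), that theorem uses Lipschitz conditions on $F'$, $G(\cdot,\cdot)$ and $F''$ with positive nondecreasing averages $L,M,N$. (The condition on $G(\cdot,\cdot)$ is not listed in its statement, but it enters both the radius and the proof.) These conditions imply (iii) with $s=2$ and $q=1$. The radius there must satisfy

$$\frac1{8r}\int_0^rN(u)(r-u)^2du+\int_0^{3r/2}\!L+\int_0^{3r}\!M+\int_0^r\!L_0+\int_0^{2r}\!M_0\le1. \tag{17}$$

Under these hypotheses we may take $\omega(t)=\min\{\int_0^tL_0,\int_0^tL\}$ and $\mu(t)=\min\{\int_0^tM_0,\int_0^tM\}$. The functions $\int_0^tL$ and $\int_0^tM$ are convex, so

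$$\omega(t)+\bar\omega(t)\le\frac32\int_0^tL\le\int_0^{3t/2}L,\qquad \mu(2t)+\mu(t)\le\int_0^{3t}M.$$

Thus (17) implies (8).

Hölder conditions on $F''$ were used in [3], and Hölder continuous divided differences, with $F=0$, in [10]. We claim no priority for the exponents in (4) under those stronger hypotheses.

**Remark 3.** Let $\omega(t)=L_0t$, $\mu(t)=M_0t$ and $K_0=L_0/2+M_0>0$. Then (8) gives $r=\min\{R,1/(5K_0)\}$. Beyond $1/(5K_0)$ the error need not decrease.

To see this, fix $t$ with $1/5<K_0t<1/2$. Take $h\in C^1(\mathbf R)$ with $h(0)=0$, $|h'(x)|\le2K_0|x|$, $h'(t)=-2K_0t$, and $h(t)$ sufficiently close to $K_0t^2$. Put $F(x)=x+\frac{L_0}{2K_0}h(x)$ and $G=\frac{M_0}{K_0}h$, with $G(x,x)=G'(x)$. Conditions (5) and (6) hold, and $x_0=y_0=t$ gives

$$|x_1|=\frac{2K_0t^2+h(t)}{1-2K_0t}>t.$$

When the Lipschitz conditions of [1] do hold, a second radius is available.

**Corollary 1.** *Let $\Gamma F'$, $\Gamma G(\cdot,\cdot)$ (in the sense of (3)) and $\Gamma F''$ be Lipschitz on $\Omega$ with constants $L,M,N$, and let $K=L/2+M>0$. Put $c_0=(\sqrt6-1)/5=0.2898\ldots$ and define $\hat r>0$ by*

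$$\hat r\,(K+N\hat r/24)=c_0.$$

*If $R\ge2\hat r/(5c_0)$, then method (2) converges to $x^*$ with R-order at least $1+\sqrt2$ for all $x_0,y_0\in B(x^*,\hat r)$. No radius larger than $1/(3K)$ is valid for all such equations.*

**Proof.** Take $x^*=0$, $\omega(t)=Lt$ and $\mu(t)=Mt$, so that $\sigma(t)=\eta(t)=Kt$. As in [1], write the right side of (12) at $z=x_k$ as

$$[f'(m_k)-f'(x_k/2)]x_k+[g(x_k,y_k)-g(x_k,0)]x_k+[f'(x_k/2)x_k-f(x_k)].$$

The last bracket is the error of the midpoint rule, of norm at most $Na_k^3/24$. The whole sum therefore has norm at most $Ka_kb_k+Na_k^3/24$.

Put $\hat K=K+N\hat r/24=c_0/\hat r$. Suppose $\hat K(a_k,b_k)\le(u,v)$ componentwise, where $u\le\min\{v,c_0\}$ and $u+v<1$. The bound just obtained and (9) give $\hat K(a_{k+1},b_{k+1})\le\Psi(u,v)$ as long as the iterates lie in $\Omega$. Here

$$\Psi(u,v)=\Big(u',\ \frac{u'(u+v+u')}{1-u-v}\Big),\qquad u'=\frac{uv}{1-u-v}.$$

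We have $\Psi(\frac15,\frac25)=(\frac15,\frac25)$. Since $5c_0^2=1-2c_0$ and $c_0<0.3$, we also have $\Psi(c_0,c_0)\le(\frac15,\frac25)$. Finally, $\Psi(\lambda u,\lambda v)\le\lambda^2\Psi(u,v)$ for $0\le\lambda\le1$. With $\lambda=\max\{a_0,b_0\}/\hat r<1$, induction gives

$$\hat K(a_k,b_k)\le\lambda^{2^k}(\tfrac15,\tfrac25),\qquad k\ge1.$$

The iterates thus stay in $\Omega$ and converge. Theorem 1 supplies the order.

For the last claim take $F(x)=x-Lx^2/2$, $G(x)=-Mx^2$ and $x_0=y_0=1/(3K)$. Then $x_1=-1/(3K)$ and $y_1=x_2=1/K$, so the method ends at the other zero. $\square$

For $N=0$, $L_0=L$ and $M_0=M$, inequality (17) gives the radius $0.2/K$. Corollary 1 raises it to $0.2898/K$ when $R\ge0.4/K$.

In finite dimensions, condition (6) can be dispensed with. For $x\ne y$ in Euclidean $\mathbf R^n$, put $h=\|x-y\|$ and extend $v_1=(x-y)/h$ to an orthonormal basis $v_1,\dots,v_n$. Define

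$$G(x,y)v_j=\frac{G(y+hv_j)-G(y)}{h},\qquad j=1,\dots,n. \tag{18}$$

This divided difference uses $n+1$ values of $G$, as the coordinatewise one does. Orthogonal steps of this kind go back to Robinson [17].

**Theorem 2.** *Let $X=Y=\mathbf R^n$, let (7) hold, and suppose that, for some $q\in(0,1]$,*

$$\|\Gamma[G(x)-G(x^*)-G'(x^*)(x-x^*)]\|\le M_*\rho(x)^{1+q},\qquad x\in\Omega. \tag{19}$$

*No continuity of $G$ away from $x^*$ is assumed. For every $\gamma\in(0,1/3]$ there is $\varepsilon>0$ with the following property. If $x_0\ne y_0$ lie in $B(x^*,\varepsilon)$ and $\|x_0-y_0\|\ge\gamma(a_0+b_0)$, then method (2) with (18) either reaches $x_k=x^*$ or converges with R-order at least $\tau(s,q)$.*

**Proof.** Call a pair $x\ne y$ in $B(x^*,R/4)$ separated if $h\ge\gamma t$, where $t=\rho(x)+\rho(y)$. The nodes in (18) satisfy $\rho(y)\le t$ and $\rho(y+hv_j)\le2t<R$. For a separated pair, (19) therefore gives

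$$\|\Gamma(G(x,y)-G'(x^*))\|\le\sqrt n\,M_*\frac{(2t)^{1+q}+t^{1+q}}{\gamma t}\le\frac{5\sqrt n\,M_*}{\gamma}\,t^q=:\mu(t).$$

The bound on $g$ in (11) holds with this $\mu$, by (19). Condition (5) holds near $x^*$ with $\omega(t)=\beta t+N_0t^s$.

Apart from (11), the proof of Theorem 1 uses (6) only at the pairs $(x_k,y_k)$. It remains to show that these pairs stay separated. Choose $\varepsilon$ so small that all the above bounds apply and $\kappa\le1/2$. If $(x_k,y_k)$ is separated, then (13) holds, and

$$\|x_{k+1}-y_{k+1}\|\ge a_{k+1}-b_{k+1}\ge\tfrac13(a_{k+1}+b_{k+1}).$$

So the next pair is separated unless $x_{k+1}=x^*$. $\square$

Theorem 1 also applies to typical equations of a large nonsmooth class, with the usual coordinatewise divided difference. If the $j$th coordinates of $x$ and $y$ agree, its $j$th column is understood as a right partial derivative.

**Corollary 2.** *Let $X=Y=\mathbf R^n$, let $F''$ be locally Hölder continuous with exponent $\sqrt2-1$, and let each component of $G$ be a difference of convex functions on $D$. For almost every $c\in\mathbf R^n$, method (2) for $F(x)+G(x)-c=0$, with coordinatewise divided differences, converges locally to each solution with R-order at least $1+\sqrt2$.*

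**Proof.** We use three facts from [18]:

- A convex function has a second-order Taylor expansion at almost every point (Alexandrov's theorem).
- A locally Lipschitz map from $D$ to $\mathbf R^n$ sends null sets to null sets.
- By the area formula, such a map also sends the set where its derivative is singular to a null set.

Hence, for almost every $c$, at every solution $x^*$ the matrix $H'(x^*)$ is invertible and each of the $2n$ convex functions $\phi$ satisfies

$$0\le\psi(x):=\phi(x)-\phi(x^*)-\phi'(x^*)(x-x^*)\le C\rho(x)^2$$

near $x^*$. For small $t$, the convex function $\psi$ takes values in $[0,4Ct^2]$ on $\bar B(x^*,2t)$. It is therefore $4Ct$-Lipschitz on $\bar B(x^*,t)$.

All nodes of the coordinatewise difference lie in $B(x^*,t)$ whenever $t>\rho(x)+\rho(y)$. Thus (6) holds near $x^*$ with a linear modulus. Condition (7) holds with $s=\sqrt2$, and Theorem 1 applies. $\square$

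## 4. The Optimality of the Order of Convergence

**Definition 6.** A two-step solver is a deterministic rule that proceeds as follows for $k=0,1,\dots$. It chooses $x_k$ and receives $F(x_k)$ and $G(x_k)$. It then chooses $y_k,w_k$ and receives $G(x_k,y_k)$ and $F'(w_k)$. Each choice may depend on all data received so far.

Method (2) is such a rule, with $w_k=(x_k+y_k)/2$. In the proof below the equation is built while the solver runs. This technique is standard for lower bounds [19,20].

**Theorem 3.** *Let $X=Y=D$ be a real Hilbert space of dimension at least two. Let $s\in(0,2]$, $q\in(0,1]$, $\tau=\tau(s,q)$ and $C=2500$. Let $\varepsilon>0$ be sufficiently small, depending only on $s$ and $q$. For every two-step solver there is an equation (1), with a choice of divided differences, such that:*

*(i) it has a unique solution $x^*$, and $\|x^*\|\le2\varepsilon$, $\|H'(x^*)-I\|\le1/2$;*

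*(ii) conditions (5)–(7) hold on $X$ with $\omega(t)=Ct^s$, $\mu(t)=Ct^q$, $Q=0$ and $N_0=C$;*

*(iii) $\rho(x_k)\ge\frac12\varepsilon^{\tau^k}$ for all $k\ge0$.*

**Proof.** Put $e_k=\varepsilon^{\tau^k}$ for $k\ge-1$. Take $\varepsilon$ so small that $e_{-1}^{\min\{s,q\}}\le1/300$ and $e_{k+1}^q\le e_k^q/2$ for all $k\ge-1$. We answer the solver's requests one at a time and check that all answers agree with one final equation. Being deterministic, the solver makes the same requests on that equation.

**Case 1: $\tau=\tau_q$.** We take $F=0$, so $H=G$. Here $e_{k+1}=e_k^{1+q}e_{k-1}^q$. For $k\ge0$ define

$$\delta_{2k}=e_k,\qquad \delta_{2k+1}=e_ke_{k-1}^q,\qquad R_{2k}=R_{2k+1}=e_{k-1}.$$

For $n\ge1$ these numbers satisfy

$$\delta_n=\delta_{n-1}R_n^q\le\frac{\delta_{n-1}}{300},\qquad \delta_{n-1}\le R_n,\qquad \sum_{j\ge n}R_j^q\le4R_n^q. \tag{20}$$

Also $R_n\le\delta_{n-3}$ for $n\ge3$.

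*The zero.* List the nodes as $z_{2k}=x_k$, $z_{2k+1}=y_k$, and put $p_{-1}=0$. When $z_n$ is announced, choose a closed affine hyperplane $\Pi_n$ through $z_n$ and $z_{n-1}$ (through $z_0$ if $n=0$). This is possible because $\dim X\ge2$. Moving along a normal of $\Pi_n$, choose $p_n$ with

$$\|p_n-p_{n-1}\|=\delta_n,\qquad \operatorname{dist}(p_n,\Pi_n)\ge\delta_n.$$

By (20), for all $m\ge n$,

$$\|p_m-p_n\|\le\delta_n/299,\qquad \operatorname{dist}(p_m,\Pi_n)\ge\delta_n/2. \tag{21}$$

The same bounds hold with $x^*=\lim p_m$ in place of $p_m$. This gives $\|x^*\|\le2\varepsilon$ and (iii).

*The operator.* Let $T_0(x)=H_0(x)=x-p_0$. For $n\ge1$, let $\ell_n$ be the real affine function that vanishes on $\Pi_{n-1}$ and equals $1$ at $p_n$. By (21), $\|\ell_n'\|\le2/\delta_{n-1}$. Let $\chi_n:X\to[0,1]$ be $(8/R_n)$-Lipschitz, equal to $1$ on $B(p_n,R_n/8)$ and to $0$ outside $B(p_n,R_n/4)$. Put

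$$P_n(x)=-\ell_n(x)\,T_{n-1}(p_n),\qquad T_n=T_{n-1}+P_n,\qquad H_n=H_{n-1}+\chi_nP_n.$$

Each $T_n$ is affine, and $T_n(p_n)=0$. If $\|T_{n-1}'-I\|\le1/2$, then

$$\|P_n(p_n)\|\le\tfrac32\delta_n,\qquad \|P_n'\|\le3R_n^q.$$

Since $3\sum_{n\ge1}R_n^q\le12/300$, induction proves these bounds for every $n$.

By (20), $\delta_n\le R_n^{1+q}$, so $\|P_n\|\le3R_n^{1+q}$ on $\bar B(p_n,R_n/4)$. Consequently both $\chi_nP_n$ and $(1-\chi_n)P_n$ are $27R_n^q$-Lipschitz on $X$.

The limits $H=\lim H_n$ and $T=\lim T_n$ exist, and $T(x)=\Lambda(x-x^*)$ with $\|\Lambda-I\|\le1/2$. The map $H-I$ is Lipschitz with constant at most $108/300$, so $H$ has at most one zero.

*The answers.* The correction $\chi_nP_n$ vanishes at every earlier node $z_j$, $j<n$. For $j\ge n-2$ the node lies on $\Pi_{n-1}$, where $P_n=0$. For $j\le n-3$, (21) gives $\|z_j-p_n\|\ge\delta_{n-3}/2\ge R_n/2$, so $\chi_n(z_j)=0$. Hence $H(z_j)=H_j(z_j)$ for all $j$.

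For a bounded operator $S$, let $[x,y]_S$ be the operator that sends $x-y$ to $H(x)-H(y)$ and agrees with $S$ on the orthogonal complement of $x-y$. At step $k$ we return

$$G(x_k)=H_{2k}(x_k),\qquad G(x_k,y_k)=[x_k,y_k]_{T'_{2k+1}}.$$

Both are determined when they are requested. If the pair was requested before, we repeat the earlier answer. At pairs that are never requested we set $G(x,y)=[x,y]_\Lambda$.

*The center condition.* We have

$$H-T=-\sum_{n\ge1}(1-\chi_n)P_n.$$

By (20) and (21), the $n$th term vanishes on $B(x^*,R_n/10)$. On $\bar B(x^*,t)$ only the terms with $R_n\le10t$ remain. So $H-T$ vanishes at $x^*$ and is Lipschitz on this ball with constant $108(10t)^q\le1080t^q$. It follows that $H(x^*)=0$, $H'(x^*)=\Lambda$, and

$$\|[x,y]_\Lambda-\Lambda\|\le1080\,(\rho(x)+\rho(y))^q.$$

At a pair first requested at step $k$, the answer differs from $[x_k,y_k]_\Lambda$ by at most

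$$\|\Lambda-T_{2k+1}'\|\le3\sum_{j\ge2k+2}R_j^q\le12e_k^q\le24\rho(x_k)^q.$$

Since $\|\Lambda^{-1}\|\le2$, condition (6) holds with $\mu(t)=Ct^q$. Conditions (5) and (7) are trivial for $F=0$.

**Case 2: $\tau=1+s$.** We take $G=0$ and $G(x,y)=0$. Here $e_{k+1}=e_k^{1+s}\le e_k/300$.

Put $p_{-1}=0$. When $x_k$ is announced, choose $p_k$ with $\|p_k-p_{k-1}\|=e_k$ and $\|p_k-x_k\|\ge e_k$. As in (21), all later $p_m$ and their limit $x^*$ lie within $e_k/299$ of $p_k$, hence at distance at least $e_k/2$ from $x_k$. This gives $\|x^*\|\le2\varepsilon$ and (iii).

Let $F_0(x)=x-p_0$ and, for $k\ge1$,

$$F_k(x)=F_{k-1}(x)-\zeta_k(\|x-p_k\|)\,(p_k-p_{k-1}).$$

Here $\zeta_k$ is a nonincreasing $C^1$ function, equal to $1$ on $[0,e_{k-1}/8]$ and to $0$ on $[e_{k-1}/4,\infty)$, with $|\zeta_k'|\le9/e_{k-1}$. We also require $\zeta_k'$ to vanish at the finitely many numbers $\|w_j-p_k\|$, $j<k$. This is possible because the permitted slope exceeds the mean slope $8/e_{k-1}$.

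The $k$th correction changes neither the values at $x_j$ nor the derivatives at $w_j$ for $j<k$. Thus the answers $F_k(x_k)$ and $F_k'(w_k)$ are unaffected by later corrections.

The uniform limit $F=\lim F_k$ is continuous, and $F(x^*)=0$. The derivative of the $k$th correction has norm at most $9e_{k-1}^s$ and is supported in the annulus $e_{k-1}/10\le\rho(x)\le e_{k-1}/3$. These annuli are disjoint. Hence, for $x\ne x^*$,

$$\|F'(x)-I\|\le\min\{900\rho(x)^s,\ 9/300\}.$$

So $F\in C^1$, $F'(x^*)=I$, and $F$ agrees with all the answers. The last bound gives (i) and (ii). $\square$

**Remark 4.** The constant $C$ does not depend on $\varepsilon$. For small $\varepsilon$, initial points in $B(0,\varepsilon)$ therefore lie in the ball of Theorem 1, and $\tau(s,q)$ is the exact worst-case R-order of method (2). Within this scale, the order $1+\sqrt2$ is guaranteed if and only if $q=1$ and $s\ge\sqrt2$.

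The restriction on the dimension matters in Case 1. For scalar equations with $F=0$ and $q=1$, the same data allow two Secant steps, of combined order $(3+\sqrt5)/2>1+\sqrt2$.

## 5. Numerical Examples

The first example compares radii on a smooth problem. In the second, the hypotheses of [1] fail on every ball about the solution.

**Example 1** ([1, Example 1]). Let $X=Y=\mathbf R^3$ with the maximum norm, $D=B(0,1)$, $x^*=0$, $G=0$ and

$$F(v)=\Big(e^{v_1}-1,\ \tfrac{e-1}{2}v_2^2+v_2,\ v_3\Big)^T.$$

We may take $L_0=e-1$ on $D$, and $L=N=e^{1/(e-1)}$ on $B(0,1/(e-1))$. The resulting radii are as follows.

| Inequality (17), from [1] | Theorem 1 | Corollary 1 | Upper bound |
|---|---|---|---|
| 0.226… | 0.232… | 0.315… | 0.387… |

The upper bound $2/(3(e-1))$ comes from the quadratic second component, as in the proof of Corollary 1.

The value $0.614$ printed in [1] was computed with averages proportional to $u$, which are not admissible because $F''(0)\ne0$. It is not a convergence radius: $F'$ is singular at $(0,-1/(e-1),0)^T$, a point of norm $0.581\ldots$

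**Example 2.** Let $t_1,t_2,\dots$ enumerate the rationals in $(-1,1)$, and put $\varphi(\xi)=\xi^2\sum_{j\ge1}2^{-j}|\xi-t_j|$. On the open unit ball of $C[0,1]$ consider the Hammerstein-type operators

$$F(x)(u)=x(u)+u\int_0^1x(t)|x(t)|\,dt,\qquad G(x)(u)=u\int_0^1\varphi(x(t))\,dt.$$

Here $x^*=0$ and $H'(0)=I$. We have $F'(x)=I+Q(x)$ with $(Q(x)h)(u)=2u\int_0^1|x(t)|h(t)\,dt$. So (5) holds with $\omega(t)=2t$, and (7) holds with $s=2$ and $N_0=0$.

Let $\varphi[\xi,\zeta]$ be the difference quotient of $\varphi$, or its right derivative if $\xi=\zeta$. Set

$$(G(x,y)h)(u)=u\int_0^1\varphi[x(t),y(t)]\,h(t)\,dt.$$

On $(-1,1)$ the function $\varphi$ is Lipschitz and its right derivative is bounded in modulus by $5|\xi|$. Hence (6) holds with $\mu(t)=5t/2$.

By Theorem 1, method (2) converges with R-order at least $1+\sqrt2$ for all $x_0,y_0\in B(0,2/35)$. Yet $F''(0)$ does not exist, and $G$ is nondifferentiable at every constant function with a nonzero rational value.

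## 6. Conclusions

At a solution where $H$ has an invertible derivative, the order $1+\sqrt2$ of the two-step combined solver follows from a center-Lipschitz condition on the divided differences and an expansion of $F'$ of order $\sqrt2$. The Lipschitz conditions of [1] on $F'$, $F''$ and $G(\cdot,\cdot)$ can all be removed without shrinking the convergence ball. Under the corresponding Hölder conditions the worst-case order is $\min\{1+s,\tau_q\}$, and in Hilbert spaces of dimension at least two no deterministic solver with the same evaluation pattern does better. Points of nondifferentiability may accumulate at the solution, but a solution that is itself such a point is not covered.
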